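# Exact selection thresholds for varying coefficient quantile regression with correlated covariates, and a factor two loss for information criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the smallest signals, with exact constants, that permit simultaneous variable selection and structure identification in varying coefficient quantile regression. We assume $\log n\ll\log p\ll n$, a fixed bound $M$ on the number of relevant covariates, bounded covariates, Sobolev smoothness of integer order $s\ge2$, and a regular error density that is bounded below at the quantile. The conditional Gram matrix is unknown and Lipschitz in the index variable. Correlation is otherwise restricted only by a lower bound on the eigenvalues of its principal submatrices of order $2M$. Below either of two explicit thresholds, the worst-case probability of finding the true model tends to zero for every procedure. Above both, it tends to one for a procedure based on sequential list decoding, which uses the constants of the class and is not designed for fast computation. Thus uncorrelated covariates are least favourable. We also give a design in the class on which minimizing any criterion based on check loss and model size fails until the squared signal is almost twice the squared threshold for constant coefficients.

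**Keywords:** Information criteria; Johnson bound; minimax lower bound; quantile regression; sharp constant; structure identification.

## 1 Introduction

We determine how weak the coefficients of an ultra-high dimensional varying coefficient quantile regression model can be if their constant and non-constant parts are to be identified. Honda, Ing and Wu [7] proved that an adaptively weighted group Lasso and a high-dimensional information criterion (HDIC) identify these parts consistently. Their result for HDIC assumes bounded sparsity, sparse eigenvalue conditions, $\log p=o(n^{1/5})$, and signals much larger than $(n^{-4/5}\log p)^{1/2}$.

We keep bounded sparsity and a sparse eigenvalue condition. For bounded covariates, Sobolev coefficient functions and a Lipschitz conditional Gram matrix, we obtain the exact minimax thresholds throughout the range $\log n\ll\log p\ll n$. We also show that no choice of penalty lets the minimizer of HDIC reach them. The same holds for other check loss criteria whose penalty depends only on model size, such as those modelled on [4] and [16].

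Exact constants for selecting nonparametric components are available in the Gaussian white noise model, where the components are observed independently. Building on Ermakov [5], Ingster and Stepanova [9] and Butucea and Stepanova [3] obtained them for $\log p=o(n^{1/(2s+1)})$, and Gayraud and Ingster [6] treated detection under the same restriction. The change of regime at $\log p\asymp n^{1/(2s+1)}$ was found by Ingster and Lepski [8]. Kotekal and Gao [15] give detection rates for all $p$ and leave the constants open. Wahl [19] allows dependent covariates in Gaussian additive models, with unspecified constants.

The situation is similar for linear models. General correlated designs are covered up to constants [20], whereas sharp results use orthogonality [2] or a sparse Gram matrix [10, 11]. Ji and Jin [10] showed that subset selection can be suboptimal when there are many weak signals. We know of no earlier exact constant under a sparse eigenvalue condition alone, even for linear models with bounded sparsity.

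Under such a condition, one covariate may be strongly correlated with exponentially many others. A union bound over competing models then loses a factor of two, and our example shows that this loss is real for information criteria. We avoid it in two steps. Sequential aggregation first moves a forecast towards the true model, without choosing a model. The Johnson bound of coding theory [12] then shows that only a few disjoint models can be close to that forecast.

The aggregation step adapts the redundancy bound for mixtures (see [21]) and the idea of defensive forecasting [18]. Our lower bound combines a Gaussian prior, as in [5], with the least favourable direction for quantile restrictions from [17].

Section 2 describes the model and the procedure, and Section 3 states the results. Section 4 lists the assumptions and proves the theorems. The lemmas are proved in the supplement.

We write $|\cdot|$ for the Euclidean norm or the size of a set, and $|\cdot|_1$ for the $\ell_1$ norm. For scalar or vector functions on $[0,1]$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L_2$ inner product and norm, and $\|\cdot\|_\infty$ is the sup norm. A vector indexed by a subset of $\{1,\dots,p\}$ is padded with zeros when necessary. The letter $C$ denotes positive constants that do not depend on $n$ or on the distribution within our class. All order symbols are uniform over the class.

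## 2 Variable selection and structure identification by list decoding

### 2.1 The model and the thresholds

We observe $n$ independent copies of $(Y,X,Z)$, where $X\in R^p$, $Z\in[0,1]$, and
$$
Y=\sum_{j=1}^pX_jg_j(Z)+\epsilon,\qquad \mathrm P(\epsilon\le0\mid X,Z)=\tau .
$$
Put $\psi_\tau(u)=\tau-1\{u\le0\}$, $\rho_\tau(u)=u\psi_\tau(u)$ and $\sigma^2=\tau(1-\tau)$. As in [7], write $g_j=g_{cj}+g_{vj}$ with $g_{cj}=\int_0^1g_j$. The target is $\mathcal S^0=(\mathcal S_c^0,\mathcal S_v^0)$, where
$$
\mathcal S_c^0=\{j:g_{cj}\ne0\},\qquad \mathcal S_v^0=\{j:g_{vj}\not\equiv0\}.
$$
The set $\mathcal A=\mathcal S_c^0\cup\mathcal S_v^0$ has at most $M$ elements.

Let $f(X,Z)$ be the conditional density of $\epsilon$ at zero and $f_Z$ the density of $Z$. Define
$$
\Gamma(z)=f_Z(z)\,\mathrm E\{f(X,Z)XX^T\mid Z=z\}.
$$
This is the pointwise population version of the matrix in Assumption B2′ of [7]. The bounds that enter the thresholds are
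$$
\|g_j^{(s)}\|\le C_g,\qquad f(X,Z)\ge f_0,\qquad \lambda_{\min}(\Gamma_{UU}(z))\ge\gamma\quad(z\in[0,1],\ |U|\le2M).\tag{1}
$$
Set $I=f_0\gamma/\sigma^2$, $\Lambda(x)=-x-\log(1-x)$, and
$$
\Phi(a)=\int_0^1\Lambda\big(a(1-t^{2s})\big)dt,\qquad
V_n(a,T)=\frac{C_g^2}{(\pi T)^{2s}}+\frac{T\Phi(a)+2\log p}{nIa}.
$$
The thresholds $\delta_c$ and $\delta_v$ for the constant and non-constant parts are given by
$$
\delta_c^2=\frac{2\log p}{nI},\qquad \delta_v^2=\inf_{0<a<1,\ T>0}V_n(a,T).\tag{2}
$$

### 2.2 The procedure

Fix $\eta\in(0,1/8)$. Let $(a,T)$ minimize $V_n$ subject to $a\le1-\eta$, and put $x(t)=a(1-t^{2s})_+$. Define
$$
D=\Big\lceil\Big(\frac n{\log p}\Big)^{1/4}\Big\rceil,\qquad
r^2=\frac{\{(D+\log p)D\log p\}^{1/2}}n,\qquad
d=s+\Big\lceil\Big(\frac{C_g^2}{\eta\delta_v^2}\Big)^{1/(2s)}\Big\rceil .
$$
Let $\phi_1\equiv1,\phi_2,\dots$ be the orthonormal basis that diagonalizes $\|g^{(s)}\|^2$ (Section S.2), and let $\phi=(\phi_1,\dots,\phi_d)^T$.

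Set aside four subsamples of size $n_1=\lfloor\eta n\rfloor$. The remaining observations form the main sample and are numbered $1,\dots,N$. If any operation below is undefined, the procedure returns the empty model.

**Step 1: initial estimates.** Take a smallest sup norm $n^{-2/5}$-net within the function ball of Assumption A2, and add the zero function. Let $\hat g$ minimize the check loss on the first subsample over vectors of net elements with at most $M$ non-zero entries. Denote its support by $\hat{\mathcal A}$.

Divide $[0,1]$ into $D$ equal intervals, and let $J(z)$ be the one containing $z$. From the second subsample compute the kernel estimate
$$
\hat\Gamma(z)=\frac{D^2}{2n_1}\sum_iX_iX_i^T\,1\{Z_i\in J(z),\ -D^{-1}<Y_i-X_i^T\hat g(Z_i)\le D^{-1}\}.
$$

**Step 2: running estimates.** For $|U|\le2M$ and $j\in U$, an observation gives the one-step score
$$
\xi^{U,j}=\int_0^1\hat g_j\phi+[\hat\Gamma_{UU}(Z)^{-1}X_U]_j\,\psi_\tau\big(Y-X_U^T\hat g_U(Z)\big)\,\phi(Z)\in R^d .
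$$
We use two weight sequences, labelled c and v. For label c, take $x_1=1-\eta$ and $x_l=0$ for $l>1$. For label v, take $x_l=x((l-s-1)_+/T)$. With $v_l=x_l/(1-x_l)$, the estimate of $g_j$ available before observation $i$ of the main sample is
$$
h_i^{U,j}=\sum_{l=1}^d\frac{v_l}{N+(i-1)v_l}\Big(\sum_{k<i}\xi^{U,j}_{kl}\Big)\phi_l .\tag{3}
$$
We replace it by zero if its $L_2$ norm exceeds $r$.

**Step 3: lists.** Given a set $B$ with $|B|<M$, we build a list $\mathcal L(B)$ intended to contain another relevant covariate. Partial out $B$ by setting, pointwise in $z$,
$$
\tilde X=X-\hat\Gamma_{\cdot B}\hat\Gamma_{BB}^{-1}X_B,\qquad G=\hat\Gamma-\hat\Gamma_{\cdot B}\hat\Gamma_{BB}^{-1}\hat\Gamma_{B\cdot}.
$$
The matrix $G(z)$ is positive semidefinite. Write $|u|_G^2=u^TGu$ and $\|u\|_G^2=\int_0^1|u|_G^2$, with corresponding inner product $\langle\cdot,\cdot\rangle_G$.

A *block* is a non-empty set $S$ disjoint from $B$ with $|S|\le M-|B|$. The $G$-orthogonal projection onto $R^S$ is $P_Su=G_{SS}^{-1}(Gu)_S$. A block $S$ is *close* to a function $b:[0,1]\to R^p$ if some square integrable $u:[0,1]\to R^S$ satisfies
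$$
\|u-b\|_G^2<(1-2\eta)\gamma\|u\|^2.\tag{4}
$$

An *expert* $e$ is a block $S$ with a label c or v on each element. In round $i$ it holds $h_e=(h_i^{B\cup S,j})_{j\in S}$, computed with those labels. The initial weights $w_e$ are proportional to $(2p)^{-|S|}$ and sum to one. Put $\kappa=(1-\eta)(1-2\eta)\gamma$. Round $i=1,\dots,N$ has four parts.

(a) While the experts containing some $j$ have total weight above $1/(2M)$, add $j$ to $\mathcal L(B)$, delete those experts, and renormalize. Stop building the list if this has happened $n$ times in total.

(b) For every $z$, solve the linear equations
$$
b=\sum_ew_eb_e,\qquad b_e=P_Sb+\kappa G_{SS}^{-1}h_e .\tag{5}
$$

(c) Choose a maximal family of pairwise disjoint blocks close to $b$, and add their elements to $\mathcal L(B)$.

(d) Multiply $w_e$ by $1+y_{ei}$, where
$$
y_{ei}=\frac{f_0}{\sigma^2}\,\tilde X_i^T(b_e-b)(Z_i)\;\psi_\tau\big(Y_i-X_{iB}^T\hat g_B(Z_i)-\tilde X_i^Tb(Z_i)\big).
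$$

By (5), $\sum_ew_ey_{ei}=0$. Hence the weights still sum to one after (d).

**Step 4: final choice.** Start with the family of all subsets of $\hat{\mathcal A}$. Enlarge it $M$ times, each time adding $B\cup\{j\}$ for every current member $B$ with $|B|<M$ and every $j\in\mathcal L(B)$. Call the resulting family $\mathcal B$.

For $|U|\le 2M$ and $j\in U$, let $\beta'$ and $\beta''$ be the averages of $\xi^{U,j}$ over the third and fourth subsamples. Define a model $\hat{\mathcal S}(U)$ by giving $j$ a constant part if $|\beta_1'|>\delta_c/2$, and a non-constant part if $\sum_{l=2}^d\beta_l'\beta_l''>\delta_v^2/2$. Choose $B\in\mathcal B$ for which $\hat{\mathcal S}(B\cup B')$ is the same for all $B'\in\mathcal B$. This common model is the output $\hat{\mathcal S}_\eta$.

## 3 Threshold results

### 3.1 Exact minimax thresholds

Throughout, $\tau\in(0,1)$, the integers $M\ge1$ and $s\ge2$, and the positive constants in (1) are fixed, and
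$$
\log n=o(\log p),\qquad \log p=o(n).\tag{6}
$$
Let $\mathcal P_n(t_c,t_v)$ be the class of distributions that satisfy Assumptions A1–A4 of Section 4 and
$$
|g_{cj}|\ge t_c\quad(j\in\mathcal S_c^0),\qquad \|g_{vj}\|\ge t_v\quad(j\in\mathcal S_v^0).
$$
An infinite value means that the corresponding set is empty. Besides sparsity and (1), the assumptions impose boundedness and Lipschitz conditions with a constant $K$, which does not affect the thresholds.

**Theorem 1** *Assume (6), and let $K$ exceed a constant depending only on $\tau,f_0,\gamma$. Fix $\alpha\in(0,1)$, and let $\mathcal P$ be either $\mathcal P_n((1-\alpha)\delta_c,\infty)$ or $\mathcal P_n(\infty,(1-\alpha)\delta_v)$. Then*
$$
\sup_{\hat{\mathcal S}}\ \inf_{\mathrm P\in\mathcal P}\mathrm P(\hat{\mathcal S}=\mathcal S^0)\to0,
$$
*where the supremum is over all procedures.*

**Theorem 2** *Assume (6), and fix $K$ and $\alpha\in(0,1)$. If $\eta$ is sufficiently small, depending only on $\alpha$, then*
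$$
\inf_{\mathrm P\in\mathcal P_n((1+\alpha)\delta_c,\,(1+\alpha)\delta_v)}\mathrm P(\hat{\mathcal S}_\eta=\mathcal S^0)\to1 .
$$

The proof of Theorem 1 uses a known design with independent covariates, only one of which is relevant. Theorem 2 therefore shows that, for given $f_0$ and $\gamma$, unknown correlation and unknown heteroscedasticity do not change even the leading constant.

By Lemma 1 below,
$$
\delta_v^2\asymp\big(\sqrt{\log p}/n\big)^{4s/(4s+1)}+n^{-1}\log p.\tag{7}
$$
Formula (2) covers three regimes.

- If $\log p\ll n^{1/(2s+1)}$, the optimal $a$ tends to zero and only the quadratic term of $\Lambda$ matters. This is the regime of [3, 9].
- If $\log p\asymp n^{1/(2s+1)}$, the whole function $\Lambda$ enters the constant.
- If $\log p\gg n^{1/(2s+1)}$, taking $T=n^{1/(2s+1)}$ and $a\to1$ gives $\delta_v/\delta_c\to1$.

For comparison with [7], take $s=2$ and $\log p=n^\iota$ with $0<\iota<1/5$. Their signal condition requires more than $n^{\iota/2-2/5}$, whereas $\delta_c\asymp n^{\iota/2-1/2}$ and $\delta_v\asymp n^{(2\iota-4)/9}$. At their limit $\iota=1/5$ the threshold changes form, but selection remains possible for every $\iota<1$.

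The two sets of assumptions are not identical. Our Sobolev balls contain the sup norm classes of [7], and the lower bound for non-constant parts refers to the Sobolev ball. We take the covariate bound to be fixed, impose the eigenvalue bound at every $z$, and require $\Gamma$ to be Lipschitz. We do not treat additive models.

### 3.2 A lower bound for information criteria

For a candidate $\mathcal S=(\mathcal S_c,\mathcal S_v)$, let $R(\mathcal S)$ be the smallest average check loss attained with constants on $\mathcal S_c$ and centred splines of dimension $L-1$ on $\mathcal S_v$. Theorem 2 of [7] concerns the minimizer of
$$
\mathrm{HDIC}(\mathcal S)=\log R(\mathcal S)+\{|\mathcal S_c|+(L-1)|\mathcal S_v|\}\frac{q_n\log(p\vee n)}{2n}.
$$
Call a procedure *size-penalized* if it minimizes, over all models of some permitted sizes, a function of $(R(\mathcal S),|\mathcal S_c|,|\mathcal S_v|)$ that is strictly increasing in $R(\mathcal S)$. The function may depend on the data. This covers both criteria of [7], with any $q_n$ and $L$.

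**Theorem 3** *Assume (6), fix $\alpha\in(0,1)$, and let $K$ exceed a constant depending on $\alpha,\tau,M,f_0,\gamma$. There are distributions $\mathrm P_n\in\mathcal P_n((2-\alpha)^{1/2}\delta_c,\infty)$, with errors independent of the covariates, under which every size-penalized procedure satisfies*
$$
\mathrm P_n(\hat{\mathcal S}=\mathcal S^0)\to0 .
$$

By Theorem 2, $\hat{\mathcal S}_\eta$ with small $\eta$ succeeds under the same distributions. Since $\delta_c^2$ is proportional to $1/n$, the worst-case loss of size-penalized procedures corresponds to a factor of at least $2-\alpha$ in sample size. Knowing the true model size does not remove it.

## 4 Proofs of the main theorems

We begin with the assumptions.

**Assumption A1:** $|\mathcal A|\le M$.

**Assumption A2:** Each $g_j$ belongs to the Sobolev space $H^s[0,1]$, with $\|g_j\|\le K$ and $\|g_j^{(s)}\|\le C_g$.

**Assumption A3:** $f_0\le f(X,Z)\le K$, and $|\mathrm P(\epsilon\le u\mid X,Z)-\tau-uf(X,Z)|\le Ku^2$ for all $u$.

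**Assumption A4:** $\max_j|X_j|\le K$ and $f_Z\le K$. The entries of $\Gamma$ are Lipschitz with constant $K$, and $\lambda_{\min}(\Gamma_{UU}(z))\ge\gamma$ for all $z$ and all $|U|\le2M$.

For $|t|\le1$, Assumption A3 gives
$$
\mathrm E\{\psi_\tau(\epsilon+t)\mid X,Z\}=f(X,Z)t+O(t^2),\qquad \mathrm E\{\psi_\tau^2(\epsilon+t)\mid X,Z\}=\sigma^2+O(|t|).\tag{8}
$$
By (6), $D\to\infty$ and $n^{1/5}\le D+\log p$. Since $\delta_v\ge\delta_c$ and $s\ge2$, we have $d\le CD$. The definition of $r$ gives
$$
(D+\log p)/n=o(r^2),\qquad nr^2/D=o(\log p),\qquad D^{1/2}r=o(1/D).\tag{9}
$$
Inequality (S.2) with $k=D$ then yields
$$
\|g\|\le Cr,\quad \|g^{(s)}\|\le C\quad\Longrightarrow\quad\|g\|_\infty=o(1/D).\tag{10}
$$
Finally, let $W$ be a sum of $k$ i.i.d. centred vectors $\zeta_i$ with covariance $\Sigma$, and let $A$ be symmetric. Separating the diagonal terms gives
$$
\mathrm{Var}(W^TAW)\le2k^2\,\mathrm{tr}\{(A\Sigma)^2\}+k\,\mathrm E(\zeta_1^TA\zeta_1)^2.\tag{11}
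$$

The first lemma describes the minimizer $(a,T)$ of Section 2.2. Put $V=V_n(a,T)$, $v(t)=x(t)/(1-x(t))$ and $\Lambda^*(v)=v-\log(1+v)$. Integrals are over $[0,1]$.

**Lemma 1** *Relation (7) holds, $\delta_v=o(r)$, and $\delta_v^2\le V\le\delta_v^2/(1-\eta)$. Also $T\to\infty$, $T\le Cn$ and $T\Phi(a)\le2\log p$. The number $m_0=2\log p-T\int\Lambda^*(v)$ is non-negative, and it vanishes unless $a=1-\eta$. Moreover,*
$$
T\int(\pi Tt)^{2s}v(t)\,dt=nIC_g^2,\qquad T\int v+m_0/a=nIV.\tag{12}
$$

**Proof of Theorem 1)** Choose $\eta$ so that $(1-\eta)/(1+\eta)>1-\alpha$.

*The distributions.* Let $Z$ be uniform, and let the $X_j$ be independent symmetric signs multiplied by $(\gamma/f_0)^{1/2}$, independent of $Z$. Fix a smooth compactly supported density $f^\circ$ that has $\tau$-quantile zero and equals $f_0$ near zero.

Choose a smooth compactly supported function $\chi$, vanishing near zero, such that
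$$
\int_0^\infty\chi f^\circ=-\int_{-\infty}^0\chi f^\circ=f_0,\qquad I':=\frac\gamma{f_0}\int_{-\infty}^\infty\chi^2f^\circ\in[I,(1+\eta)I].
$$
To obtain it, approximate $f_0\psi_\tau/\sigma^2$ in $L_2(f^\circ)$ and rescale on each half-line. The inequality $I'\ge I$ follows from the Cauchy–Schwarz inequality.

For small $|u|$, the density $f^\circ(1+u\chi)$ has distribution function $\tau+f_0(y-u)$ near $y=0$. Its $\tau$-quantile is therefore exactly $u$, and its value there is $f_0$. Its derivative is bounded by $2\sup|f^{\circ\prime}|$.

Let $\mathrm P_{j,\theta}$ give $Y$ this conditional density with $u=X_jg_\theta(Z)$, where
$$
g_\theta=(nI')^{-1/2}\sum_l\theta_l\omega_l
$$
for orthonormal functions $\omega_l$ specified next. Let $\mathrm P_0$ correspond to $u=0$. Assumptions A3 and A4 hold whenever $\|g_\theta\|_\infty$ is small.

*The prior $\Pi$.* For the first class use only $\omega_1\equiv1$, with $\theta_1^2=2(1-\alpha)\log p$. Sums over $l\ge2$ are then empty.

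For the second class let $\omega_1,\omega_2,\dots$ be $\sqrt2\cos2\pi z,\sqrt2\sin2\pi z,\sqrt2\cos4\pi z,\dots$. These have integral zero, and their $s$-th derivatives are orthogonal with $\|\omega_l^{(s)}\|\le\{\pi(l+1)\}^s$. Put $\theta_1^2=(1-\alpha)m_0$. For $2\le l\le T$, take independent $\theta_l\sim N(0,\bar v_l)$ with $\bar v_l=(1-\alpha)v(l/T)$, and write $\bar x_l=\bar v_l/(1+\bar v_l)$.

In both cases, convexity of $\Lambda^*$ and monotonicity of $v$ give
$$
\theta_1^2+\sum_{l\ge2}\Lambda^*(\bar v_l)\le2(1-\alpha)\log p.\tag{13}
$$
Since the $\bar v_l$ are bounded, this also gives $\sum\bar v_l^2\le C\log p$.

The functions $v/a$ are uniformly bounded and Lipschitz, and $v(t)/a\ge1-t^{2s}$. For the second prior, Riemann sums, Chebyshev's inequality and (12) therefore yield
$$
\sum_{l\ge2}\theta_l^2=(1-\alpha+o_p(1))\,T\!\int v,\qquad \|g_\theta^{(s)}\|^2\le(1-\alpha+o_p(1))C_g^2 .
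$$
Here the contribution of $\theta_1$ to the derivative is $O(n^{-1}\log p)$. Also $m_0=(1-\eta)m_0/a$ by Lemma 1.

Let $\delta$ be the threshold under consideration. By (12) and the choice of $\eta$, for either prior there is a set $\Theta$ with $\Pi(\Theta)\to1$ on which
$$
(1-\alpha)\delta\le\|g_\theta\|\le r,\qquad \|g_\theta^{(s)}\|\le C_g,\qquad \sum_{l\ge2}\bar x_l\theta_l^2\le\sum_{l\ge2}\bar x_l\bar v_l+(\log p)^{2/3}.
$$
The last inequality is again Chebyshev's. By (10), $\|g_\theta\|_\infty=o(1/D)$ on $\Theta$, so $\mathrm P_{j,\theta}\in\mathcal P$ for large $n$.

*The likelihood ratio.* Fix $j$. Let $\zeta_i=I'^{-1/2}X_{ij}\chi(Y_i)(\omega_l(Z_i))_l$ and $W=n^{-1/2}\sum_i\zeta_i$. The likelihood ratio of $\mathrm P_{j,\theta}$ to $\mathrm P_0$ is
$$
L_\theta=\prod_i(1+n^{-1/2}\theta^T\zeta_i).
$$
Under $\mathrm P_{j,\theta}$ we have $\mathrm EW=\theta$, and symmetry of $X_j$ makes $\mathrm E\zeta_i\zeta_i^T$ the identity.

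For $\theta\in\Theta$, each $n^{-1/2}\theta^T\zeta_i$ is $o(1/D)$. The sum of their squares has mean $|\theta|^2$ and variance $o(|\theta|^2/D^2)$. By (9), $|\theta|^2/D=o(\log p)$. Expanding the logarithm gives
$$
\log L_\theta=\theta^TW-|\theta|^2/2+o_p(\log p).\tag{14}
$$

Next define
$$
F(W)=\log\int e^{\vartheta^TW-|\vartheta|^2/2}\,\Pi(d\vartheta)
=\theta_1W_1-\frac{\theta_1^2}2+\frac12\sum_{l\ge2}\{\bar x_lW_l^2-\log(1+\bar v_l)\}.
$$
For $\theta\in\Theta$, its mean under $\mathrm P_{j,\theta}$ is at most $(1-\alpha+o(1))\log p$. This follows from (13) and $\bar x_l(1+\bar v_l)=\bar v_l$. By (11) and $T\le Cn$, its variance is at most
$$
C\Big\{\theta_1^2+\sum\bar x_l^2\theta_l^2+\sum\bar x_l^2+n^{-1}\Big(\sum\bar x_l\Big)^2\Big\}\le C\log p.
$$
Hence, with probability tending to one, $F(W)\le(1-\alpha/2)\log p$ and the remainder in (14) is at most $(\alpha/4)\log p$.

Let $E_j$ be the event that a given procedure returns the true model of $\mathrm P_{j,\theta}$. This model does not depend on $\theta\in\Theta$. Changing measure on the event just described and integrating over $\theta$, we obtain
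$$
\int_\Theta\mathrm P_{j,\theta}(E_j)\,\Pi(d\theta)\le o(1)+p^{1-\alpha/4}\,\mathrm P_0(E_j).
$$
The $E_j$ are disjoint, so $\mathrm P_0(E_j)\le1/p$ for some $j$. The theorem follows. ∎

We need four more lemmas for Theorem 2. From now on, $\eta$ is small enough that
$$
(1-4\eta)(1-\eta)\{(1+\alpha)^2-\eta\}\ge1+2\alpha,\qquad(1-3\eta)(1+\alpha)>1.\tag{15}
$$

**Lemma 2** *With probability tending to one,*
$$
\|\hat g-g\|^2\le C(D+\log p)/n,\qquad\max_{j,k}\|\hat\Gamma_{jk}-\Gamma_{jk}\|_\infty\le C/D.
$$

Until the end of the proof of Theorem 2, we condition on the first two subsamples, assume these bounds, and take $n$ large. Then $\|\hat g-g\|=o(r)$ and $\|\hat g-g\|_\infty=o(1/D)$.

The entries of $G$ and $\tilde X$ are bounded. Since $G$ is a Schur complement, any two blocks $S,S'$ satisfy
$$
(1-\eta)\gamma|u|^2\le|u|_G^2\le C|u|^2\qquad(u\in R^{S\cup S'}).\tag{16}
$$

**Lemma 3** *Let $U\supset\mathcal A$, $|U|\le2M$ and $j\in U$. Put $\beta=\int g_j\phi$ and $\mu=\mathrm E\xi^{U,j}$. Then*
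$$
|\mu-\beta|=o(\delta_c),\qquad\lambda_{\max}(\mathrm{Cov}\,\xi^{U,j})\le(1+o(1))/I,\qquad|\xi^{U,j}-\mu|\le CD^{1/2},
$$
*and $\|g_j\|^2-|\beta|^2\le\eta\delta_v^2$.*

**Lemma 4** *In the setting of Theorem 2, let $j\in\mathcal A\setminus\hat{\mathcal A}$. Give $j$ label c if $g_j$ is constant and label v otherwise. With probability tending to one,*
$$
I\sum_{i=1}^N\big\{2\langle g_j,h_i^{\mathcal A,j}\rangle-\|h_i^{\mathcal A,j}\|^2\big\}\ge2(1+\alpha)\log p .
$$

**Lemma 5** *For every $B$ and in every round, the following statements hold.*

*(i) Equations (5) have a unique solution. For every remaining expert, the function $|b|_1+|b_e|_1$ has $L_2$ norm at most $Cr$ and sup norm $o(1/D)$. In particular $|y_{ei}|=o(1)$, and the weights stay positive.*

*(ii) A family of pairwise disjoint blocks close to $b$ has at most $1/\eta$ members.*

The next proposition is the main step. If the list misses the true block, the corresponding expert gains so much weight that its weight must exceed one.

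**Proposition 1** *In the setting of Theorem 2, let $\mathcal A\cap\hat{\mathcal A}\subset B\subsetneq\mathcal A$. Then $\mathcal L(B)$ meets $\mathcal A\setminus B$ with probability tending to one.*

**Proof of Proposition 1)** Put $S=\mathcal A\setminus B$, and let $e$ be the expert with block $S$ and the labels of Lemma 4. Let $E$ be the event that the final list misses $S$.

Let $E_i$ be the event that part (c) of round $i$ is completed with the list still missing $S$. It is determined by the observations before $i$. Put $y_i=y_{ei}$ on $E_i$ and $y_i=0$ otherwise.

*Upper bound on the gain.* On $E$ the expert $e$ is never deleted. Its initial weight is at least $(2p)^{-|S|}/2$, and each deletion multiplies its weight by at least $\exp\{1/(2M)\}$.

The weight never exceeds one, and $|y_i|=o(1)$. Hence there are only $o(n)$ deletions, and the stopping rule in (a) is not used. Thus on $E$ all the $E_i$ occur, and
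$$
\sum_i\log(1+y_i)\le|S|\log p+C.\tag{17}
$$

*Reduction to conditional means.* Let $m_i$ be the conditional mean of $y_i-(1+\eta)y_i^2/2$ given the observations before $i$. For sufficiently small $|y|$,
$$
(1+y)^{-\eta/2}\le1-\frac\eta2\Big(y-\frac{1+\eta}2y^2\Big).
$$
Successive conditioning shows that $\exp[(\eta/2)\sum_i\{m_i-\log(1+y_i)\}]$ has mean at most one. By Markov's inequality, with probability tending to one,
$$
\sum_i\log(1+y_i)\ge\sum_im_i-(\log p)^{1/2}.\tag{18}
$$

*Evaluation of $m_i$ on $E_i$.* The residual in part (d) equals $\epsilon+X^T\Delta-\tilde X^Tb$, where $\Delta=g-\hat g_B$. The function $\Delta$ agrees with $g-\hat g$ on $\mathcal A$ and vanishes elsewhere. Also $G\Delta=Gg_S$, because the columns of $G$ indexed by $B$ vanish.

By Lemma 2, both $f_Z\mathrm E(f\tilde XX^T\mid Z)$ and $f_Z\mathrm E(f\tilde X\tilde X^T\mid Z)$ differ from $G$ by $O(1/D)$ in each entry. By Lemma 5, the function $\ell=|\Delta|_1+|b|_1+|b_e|_1$ satisfies $\int(\ell^2/D+\ell^3)\le Cr^2/D$.

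Apply (8), and use $f_0\le f$ in the second moment. This gives
$$
m_i\ge\frac{f_0}{2\sigma^2}H_i-\frac{Cr^2}D,\qquad H_i=2\langle b_e-b,g_S-b\rangle_G-(1+\eta)\|b_e-b\|_G^2.\tag{19}
$$

*Removing the correlation.* Write $b_\parallel=P_Sb$, $b_\perp=b-b_\parallel$ and $k=G_{SS}^{-1}h_e$. Then $b_e-b=\kappa k-b_\perp$. Moreover, $\langle k,u\rangle_G=\langle h_e,u\rangle$ for every $R^S$-valued $u$. Therefore
$$
H_i=2\kappa\langle h_e,g_S-b_\parallel\rangle+(1-\eta)\|b_\perp\|_G^2-(1+\eta)\kappa^2\|k\|_G^2 .
$$
On $E_i$ the block $S$ is not close to $b$, since the family chosen in (c) is maximal. So (4) fails for $u=b_\parallel+\kappa k/(1-\eta)$, which means that
$$
(1-\eta)\|b_\perp\|_G^2\ge\kappa\|u\|^2-\frac{\kappa^2}{1-\eta}\|k\|_G^2 .
$$
Substituting this and $b_\parallel=u-\kappa k/(1-\eta)$ into $H_i$, we get
$$
\begin{aligned}
H_i&\ge2\kappa\langle h_e,g_S\rangle-2\kappa\langle h_e,u\rangle+\kappa\|u\|^2+\Big(\frac1{1-\eta}-1-\eta\Big)\kappa^2\|k\|_G^2\\
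&\ge\kappa\{2\langle h_e,g_S\rangle-\|h_e\|^2\}.
\end{aligned}\tag{20}
$$

The last expression is a sum over $j\in S$ of the terms in Lemma 4. Combine that lemma with (9) and (18)–(20). Outside an event of probability $o(1)$, we find that $E$ implies
$$
\sum_i\log(1+y_i)\ge(1-3\eta)(1+\alpha)|S|\log p-o(\log p).
$$
By (15), this contradicts (17). Hence $\mathrm P(E)\to0$. ∎

**Proof of Theorem 2)** At most $2^M$ sets $B$ satisfy the hypothesis of Proposition 1, so its conclusion holds for all of them with probability tending to one. The family in Step 4 initially contains $\mathcal A\cap\hat{\mathcal A}$. It therefore contains $\mathcal A$ after at most $M$ enlargements. By Lemma 5(ii), $|\mathcal L(B)|\le n+nM/\eta$ for every $B$, so $|\mathcal B|\le Cn^M$.

Now condition also on the main sample, and suppose that $\mathcal A\in\mathcal B$. Fix $U=\mathcal A\cup B'$ with $B'\in\mathcal B$, and fix $j\in U$. By Lemma 3 and Bernstein's inequality, for any unit vector $u$ and $0<y=O(D+\log p)$,
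$$
\mathrm P\{|u^T(\beta'-\mu)|>C(y/n)^{1/2}\}\le2e^{-y},
$$
because $Dy/n\to0$. The same bound holds for $\beta''$.

Put $t=(\log n\log p)^{1/2}$. A $1/2$-net of the unit sphere gives $|\beta'-\mu|\le C\{(d+t)/n\}^{1/2}$ with probability at least $1-2e^{-t}$. Let the subscript $-1$ denote deletion of the first coordinate. Using the independence of $\beta'$ and $\beta''$, with probability at least $1-Ce^{-t}$ we have $|\beta_1'-\mu_1|\le C(t/n)^{1/2}=o(\delta_c)$ and
$$
\Big|\sum_{l=2}^d\beta_l'\beta_l''-|\mu_{-1}|^2\Big|\le C|\mu_{-1}|\sqrt{\frac tn}+C\frac{\sqrt{t(d+t)}}n=o(|\mu_{-1}|^2+\delta_v^2).
$$
The last step uses $t=o(\log p)$ and $(d\log p)^{1/2}/n\le C\delta_v^2$, which follows from (7).

By Lemma 3, $\mu_1=g_{cj}+o(\delta_c)$. If $g_{vj}\equiv0$, then $|\mu_{-1}|=o(\delta_v)$. Otherwise $|\mu_{-1}|^2\ge(1-\eta)\delta_v^2$ for large $n$. Thus both decisions about $j$ are correct.

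Since $n^Me^{-t}\to0$, with probability tending to one $\hat{\mathcal S}(\mathcal A\cup B')=\mathcal S^0$ for every $B'\in\mathcal B$. Then $B=\mathcal A$ is a valid choice in Step 4, and every valid choice $B$ returns $\hat{\mathcal S}(B\cup\mathcal A)=\mathcal S^0$. ∎

**Proof of Theorem 3)** Let $Z$ be uniform, let $\epsilon$ have the density $f^\circ$ used for Theorem 1, and let $\zeta_0,\dots,\zeta_p$ be symmetric signs, all independent. Put $\bar\zeta=M^{-1}\sum_{j=1}^M\zeta_j$ and $A_2^2=(2+\alpha)\gamma/f_0$. Define
$$
X_j=A_1\zeta_0+A_2(\zeta_j-\bar\zeta)\quad(j\le M),\qquad X_j=A_1\zeta_0+A_2\zeta_j\quad(j>M).
$$
Take $g_j\equiv\beta=(2-\alpha)^{1/2}\delta_c$ for $j\le M$, and $g_j\equiv0$ otherwise.

*The eigenvalue condition.* With $t=\sum_{j\le M}u_j$,
$$
u^T\Gamma u=f_0A_1^2\Big(\sum_ju_j\Big)^2+(2+\alpha)\gamma\Big(|u|^2-\frac{t^2}M\Big).
$$
Suppose that $u$ has at most $2M$ non-zero entries and $\sum_ju_j=0$. If $t\ne0$, let $k$ and $k'$ count its non-zero entries inside and outside $\{1,\dots,M\}$. Then
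$$
|u|^2\ge t^2(1/k+1/k')\ge2t^2/M.
$$
Hence $u^T\Gamma u\ge(1+\alpha/2)\gamma|u|^2$, and this also holds if $t=0$.

By compactness, as $A_1\to\infty$, the smallest eigenvalue of $\Gamma_{UU}$ tends to the minimum of this form over unit vectors with sum zero. Up to relabelling, there are boundedly many submatrices of order $2M$. Thus A4 holds for a sufficiently large fixed $A_1$ and a corresponding $K$.

*A wrong model of the same size.* Let $U\subset\{M+1,\dots,p\}$ have $M$ elements. Giving each of them the coefficient $\beta$ changes the regression function by $\Delta_i=\beta A_2\sum_{k\in U}\zeta_{ik}$. By Knight's identity [13], the total check loss changes by
$$
-\beta A_2\sum_{k\in U}\Xi_k+\sum_{i=1}^n\int_0^{\Delta_i}\big(1\{\epsilon_i\le t\}-1\{\epsilon_i\le0\}\big)dt,\qquad\Xi_k=\sum_{i=1}^n\psi_\tau(\epsilon_i)\zeta_{ik}.
$$
Each integral is bounded by $C\beta$ and has variance at most $C\beta^3$. For large $n$ its mean is $Mf_0\beta^2A_2^2/2$. Since $n\beta^2\asymp\log p$ and $\beta\to0$, Bernstein's inequality and a union bound show that the change in loss is
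$$
\beta A_2\sum_{k\in U}\Big[\{2(1-\alpha^2/4)\sigma^2n\log p\}^{1/2}-\Xi_k\Big]+o_p(\log p)\tag{21}
$$
uniformly in $U$.

Given the errors, the $\Xi_k$ are i.i.d. Each is a weighted sum of two independent simple random walks, with conditional variance $(1+o_p(1))n\sigma^2$. By Stirling's formula, a walk of length $m$ ends above $y$ with probability $\exp\{-(1+o(1))y^2/(2m)\}$ when $(m\log m)^{1/2}\ll y\ll m$.

Split the level below between the two weighted walks in proportion to their variances. We obtain
$$
\mathrm P\big[\Xi_k\ge\{2(1-\alpha^2/8)\sigma^2n\log p\}^{1/2}\mid\epsilon_1,\dots,\epsilon_n\big]\ge p^{-1+\alpha^2/8+o_p(1)} .
$$
With probability tending to one, at least $M$ indices $k>M$ reach this level. For a set $U$ of such indices, (21) is at most $-C^{-1}\log p$.

The true model has a fixed number of bounded i.i.d. regressors with a nonsingular second moment matrix. Its errors are independent of the regressors, with a continuous positive density at zero. In this setting, refitting lowers the total check loss by only $O_p(1)$; see [14, Section 4.2].

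Consequently $R((U,\emptyset))<R(\mathcal S^0)$ with probability tending to one. The two models have the same sizes, so no size-penalized procedure can then select $\mathcal S^0$. ∎

## Supplement

### S.1 Proofs of the lemmas

**Proof of Lemma 1)** Since $\Phi(a)\asymp a^2$ on $(0,1)$,
$$
\inf_aV_n(a,T)\asymp T^{-2s}+\{(T\log p)^{1/2}+\log p\}/n.
$$
Minimizing over $T$ gives (7). Taking $T=n^{1/(2s+1)}$ gives $\delta_v^2\le C(n^{1/5}+\log p)/n=o(r^2)$.

The constrained minimum exists because its sublevel sets are compact. The function $\Phi(a)/a$ is increasing, so $V_n((1-\eta)a',T')\le V_n(a',T')/(1-\eta)$ for all $a',T'$. This proves the bounds on $V$.

We have $\Lambda'(x)=v$ and $xv-\Lambda(x)=\Lambda^*(v)\ge\Lambda(x)$. Thus
$$
a\Phi'(a)-\Phi(a)=\int\Lambda^*(v),\qquad \partial V_n/\partial a=-m_0/(nIa^2).
$$
Optimality in $a$ gives the assertions about $m_0$, and hence $T\Phi(a)\le2\log p$.

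Optimality in $T$ gives
$$
2sC_g^2(\pi T)^{-2s}=T\Phi(a)/(nIa).
$$
So $T^{2s+1}\asymp n/a$. Since $V\to0$, we have $a\ge1/n$ eventually. Hence $T\to\infty$ and $T\le Cn$.

Integration by parts gives $\Phi(a)=2sa\int t^{2s}v$, which proves the first identity in (12). The second follows from the first and
$$
T\Phi(a)+2\log p=Ta\int(1-t^{2s})v+m_0 .\qquad∎
$$

**Proof of Lemma 2)** The ball in A2 has sup norm metric entropy at most $Ct^{-1/s}$ at radius $t$ [1]. The logarithm of the number of candidates in Step 1 is therefore at most $C(n^{1/5}+\log p)$.

For a candidate $u$, put $\Delta=X^T(u-g)(Z)$, which is bounded. The loss difference $\rho_\tau(\epsilon-\Delta)-\rho_\tau(\epsilon)$ is at most $|\Delta|$ in absolute value. Its conditional mean is
$$
\int_0^\Delta\{\mathrm P(\epsilon\le t\mid X,Z)-\tau\}\,dt\asymp\Delta^2,
$$
by A3 and monotonicity of the distribution function. By A4, its mean $\mathcal R(u)$ satisfies $\mathcal R(u)\asymp\|u-g\|^2$, and its variance is at most $C\mathcal R(u)$.

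Apply Bernstein's inequality and a union bound. With probability tending to one, every empirical mean differs from $\mathcal R(u)$ by at most $\mathcal R(u)/2+C(n^{1/5}+\log p)/n$. Some candidate has $\mathcal R(u)\le Cn^{-4/5}$, and the first assertion follows. By (10), we then have $\|\hat g-g\|_\infty=o(1/D)$.

Condition on such a $\hat g$. Given $(X,Z)$, the residual falls in $(-1/D,1/D]$ with probability $2f(X,Z)/D+O(D^{-2})$. Together with the Lipschitz condition, this shows that each entry of $\hat\Gamma$ has bias $O(1/D)$.

Each entry is an average of variables whose absolute values and variances are at most $CD^2$. Bernstein's inequality, applied to all $p^2D$ entries and intervals, bounds the random error by
$$
C\{(D^2\log p/n)^{1/2}+D^2\log p/n\}\le C/D
$$
with probability tending to one. ∎

**Proof of Lemma 3)** Put $\Delta=(g-\hat g)_U$. The residual in $\xi^{U,j}$ is $\epsilon+X_U^T\Delta$. By (8), $\mu-\beta$ is the coefficient vector of the function
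$$
[\hat\Gamma_{UU}^{-1}\Gamma_{UU}\Delta-\Delta]_j+O(|\Delta|^2),
$$
which is bounded by $C|\Delta(z)|/D$. Bessel's inequality and (9) give $|\mu-\beta|\le Cr/D=o(\delta_c)$.

For a unit vector $u$, (8) and $f\ge f_0$ give
$$
\mathrm{Var}(u^T\xi^{U,j})\le\frac{\sigma^2+o(1)}{f_0}\int(u^T\phi)^2\,[\hat\Gamma_{UU}^{-1}\Gamma_{UU}\hat\Gamma_{UU}^{-1}]_{jj}\le\frac{1+o(1)}I .
$$
The third bound follows from $|\phi(z)|^2\le Cd\le CD$; see Section S.2. Finally, (S.1) gives
$$
\|g_j\|^2-|\beta|^2\le C_g^2\{\pi(d-s)\}^{-2s}\le\eta\delta_v^2 .\qquad∎
$$

**Proof of Lemma 4)** Use the notation of Lemma 3 with $U=\mathcal A$. Identify the untruncated function (3) with its coefficient vector $h_i$. With $t_i=(i-1)/N$,
$$
h_{il}=\frac{t_iv_l}{1+t_iv_l}\mu_l+\zeta_{il},\qquad\zeta_{il}=\frac{v_l}{N(1+t_iv_l)}\sum_{k<i}(\xi_{kl}-\mu_l),
$$
and $v_l\le x_l/\eta$.

Since $\hat g_j=0$, we have $|\mu|=o(r)$. Doob's inequality for the partial sums gives $\max_i|\zeta_i|=O_p((D/n)^{1/2})=o_p(r)$. So with probability tending to one no truncation occurs.

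Put $Q=NI\sum_lx_l\mu_l^2$ and $Q_0=NI\sum_lx_l\beta_l^2$. By Lemma 3, $|Q^{1/2}-Q_0^{1/2}|=o((\log p)^{1/2})$.

For label c, (15) gives $Q_0\ge2(1+2\alpha)\log p$, while $\sum_l\Lambda(x_l)=O(1)$.

For label v, monotonicity gives $\sum_l\Lambda(x_l)\le T\Phi(a)+C$. By (S.1), $x_l\ge a\{1-\lambda_l(\pi T)^{-2s}\}$. Lemmas 1 and 3 give $|\beta|^2\ge\{(1+\alpha)^2-\eta\}(1-\eta)V$. By (15), therefore,
$$
Q_0\ge NIa\{|\beta|^2-C_g^2(\pi T)^{-2s}\}\ge(1+2\alpha)\{T\Phi(a)+2\log p\}.
$$
For both labels, then, $\sum_lx_l^2\le2\sum_l\Lambda(x_l)\le C\log p$ and
$$
Q\ge(1+2\alpha-o(1))\Big\{\sum_l\Lambda(x_l)+2\log p\Big\}.
$$

Consider $F=I\sum_i(2\mu^Th_i-|h_i|^2)$. Lemma 3 gives
$$
\mathrm EF\ge\frac1N\sum_{i,l}\Big[NI\mu_l^2\Big\{1-\frac1{(1+t_iv_l)^2}\Big\}-(1+o(1))\frac{t_iv_l^2}{(1+t_iv_l)^2}\Big].
$$
The integrals of $1-(1+tv_l)^{-2}$ and $tv_l^2(1+tv_l)^{-2}$ over $[0,1]$ are $x_l$ and $\Lambda(x_l)$. Their Riemann sums have relative error $O(1/N)$, uniformly for $v_l\le1/\eta$. Hence
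$$
\mathrm EF\ge(1-o(1))Q-\sum_l\Lambda(x_l).
$$

The random part of $2\mu^Th_i-|h_i|^2$ is $2\sum_l\mu_l\zeta_{il}/(1+t_iv_l)-|\zeta_i|^2$. The linear term has variance at most $CQ/N^2$. By (11),
$$
\mathrm{Var}|\zeta_i|^2\le CN^{-2}\Big(\sum_lv_l^4+D^2/N\Big)\le CQ/N^2 .
$$
Minkowski's inequality now gives $\mathrm{Var}\,F\le CQ$.

Finally, $\mathrm E|h_i|^2\le CQ/N$. Replacing $\mu^Th_i$ by $\beta^Th_i=\langle g_j,h_i\rangle$ therefore changes $F$ by $O_p(|\mu-\beta|(NQ)^{1/2})=o_p(Q)$. The sum in the lemma is thus at least $(1-o_p(1))Q-\sum_l\Lambda(x_l)$. This exceeds $2(1+\alpha)\log p$ with probability tending to one. ∎

**Proof of Lemma 5)** (i) We argue by induction on the rounds. Fix $z$. By (16), there is a constant $\theta\in(0,1)$ such that vectors $u,u'$ supported on disjoint blocks satisfy $|u-u'|_G^2\ge\theta(|u|_G^2+|u'|_G^2)$. For disjoint blocks $S,S'$ and any $b\in R^p$, it follows that
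$$
(P_Sb)^TG(P_{S'}b)\le(1-\theta)|b|_G^2 .
$$
For arbitrary blocks the same inequality holds with $\theta=0$.

After part (a), the experts whose blocks meet a given block have total weight at most $1/2$. So $\bar P=\sum_ew_eP_S$ satisfies
$$
|\bar Pb|_G^2\le(1-\theta/2)|b|_G^2,\qquad|\bar Pb|_1\le C|b|_G ,
$$
where the second bound uses (16). These inequalities show that $b=\bar Pb$ forces $b=0$. They also show that the series
$$
b=\kappa\sum_{k\ge0}\bar P^k\sum_ew_eG_{SS}^{-1}h_e
$$
converges and solves (5), with
$$
|b|_1\le C\sum_ew_e|h_e|,\qquad |b_e|_1\le C(|b|_1+|h_e|).
$$
Truncation ensures $\|h_e\|\le Cr$, and hence $\|h_e\|_\infty\le CD^{1/2}r=o(1/D)$. This proves (i).

(ii) This is the Johnson argument. Let $u_1,\dots,u_m$ satisfy (4) on pairwise disjoint blocks, and put $r_k=\|u_k\|>0$. For $k\ne l$, (4) and (16) give
$$
2\langle u_k-b,u_l-b\rangle_G\le-\eta\gamma(r_k^2+r_l^2)\le-2\eta\gamma r_kr_l .
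$$
Therefore
$$
0\le\Big\|\sum_k\frac{u_k-b}{r_k}\Big\|_G^2\le m(1-2\eta)\gamma-m(m-1)\eta\gamma ,
$$
and so $m\le1/\eta$. ∎

### S.2 Properties of the basis

The form $\|g^{(s)}\|^2$ on $H^s[0,1]$ is closed, and $H^s$ embeds compactly in $L_2$. Hence there is an orthonormal basis $\phi_1\equiv1,\phi_2,\dots$ with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ such that
$$
\|g^{(s)}\|^2=\sum_l\lambda_l\langle g,\phi_l\rangle^2 .
$$

The periodic functions form a subspace of $H^s$ of codimension $s$. On this subspace the eigenfunctions are trigonometric, and the eigenvalues $\lambda_l'$ lie between $\{\pi(l-1)\}^{2s}$ and $(\pi l)^{2s}$. The min–max principle gives $\lambda_l\le\lambda_l'\le\lambda_{l+s}$, so
$$
\{\pi(l-s-1)_+\}^{2s}\le\lambda_l\le(\pi l)^{2s}.\tag{S.1}
$$

Applying the Sobolev embedding on each of $k$ equal subintervals and rescaling, we obtain
$$
\|g\|_\infty\le C\big(k^{1/2}\|g\|+k^{1/2-s}\|g^{(s)}\|\big).\tag{S.2}
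$$
Take $k=d$ and $g=u^T\phi$ with $|u|=1$. Then (S.1) and (S.2) give $|\phi(z)|^2\le Cd$ for all $z$.
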